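# A Simulation-Based Approximation Algorithm for Network Revenue Management under Arbitrarily Dependent Arrivals

Claude

*Autonomous unpublished manuscript*

We study accept-or-reject network revenue management when the requests follow an arbitrary exogenous stochastic process. The process is available only through a simulator that samples the future given the past. Suppose that there are $T$ time periods, each request uses one unit of each of at most $L$ resources, and all fares lie within a factor $R$ of one another. For every fixed $\epsilon>0$, we give a randomized policy that earns at least $(1-\epsilon)/(1+L)$ of the optimal total expected revenue. Its expected number of simulator calls and arithmetic operations is polynomial in $L$, $T$ and $R$, and the degree of the polynomial depends only on $\epsilon$. Efficient policies with the guarantee $1/(1+L)$ were previously known when arrivals are independent or driven by a Markov chain whose states can be listed. We also show that the number of simulator calls must grow as a power of $R$ for any constant guarantee. Our result extends to multiple service modes and, with $L$ replaced by $(2M-1)L$, to requests for up to $M$ units of a resource.

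*Key words:* network revenue management, dependent demand, approximate dynamic programming, simulation

## 1. Introduction

A firm that sells itineraries or hotel stays learns about future demand while it sells. Early bookings reveal the strength of a market, a surge on one route predicts a surge on another, and forecasts are revised as outside information arrives. The right response to a request therefore depends on the remaining capacities and on everything observed so far. Each of these gives the dynamic program an exponential number of states. Ma et al. (2020) overcame the first difficulty. When arrivals are independent over time and a product uses at most $L$ resources, they compute a policy that earns $1/(1+L)$ of the optimal total expected revenue. Their method is a backward recursion over the time periods. Under dependent arrivals, this recursion has to be solved at every possible history.

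In this paper, we overcome both difficulties at once. We place no restriction on the dependence among the requests. We assume only that our decisions do not affect the arrivals and that we can simulate the arrivals forward from any history.

**Contributions:** Let $T$ be the number of time periods and let the fares lie in $[1,R]$. For every fixed $\epsilon>0$, we give a policy that earns at least $(1-\epsilon)/(1+L)$ of the optimal total expected revenue, in expected time polynomial in $L$, $T$ and $R$. The benchmark is the optimal policy, which knows the law of the arrivals and has unlimited computing power. The number of simulator calls is bounded independently of the numbers of resources, products and demand states. The degree of the polynomial does not depend on $L$, so $L$ may grow with the network. To our knowledge, this is the first constant-factor guarantee in this model with such a running time, even for bounded $L$.

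Two features of the result cannot be avoided. We prove that any constant guarantee needs a number of simulator calls that grows as a power of $R$. Also, the order $1/L$ is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, by a known hardness result for set packing. The degree of our polynomial is $O(\epsilon^{-9})$, so the result concerns what is computable in polynomial time, and we make no claim about practical performance.

We keep the value function approximations of Ma et al. (2020) and replace their recursion, using three ideas.

- Their recursion charges each request for its conflicts with later requests. We also charge it for conflicts with *earlier* requests. This costs nothing in the guarantee and makes the conditions on the coefficients symmetric.
- We use this symmetry to satisfy the conditions approximately with an iteration of logarithmic depth, in place of depth $T$.
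- We sample the iterates exactly, at an expected cost that grows by only a constant factor per level. Together with the logarithmic depth, this gives polynomial time.

**Literature Review:** The guarantee of Ma et al. (2020) was extended to reusable resources by Baek and Ma (2022). Ma, MacRury and Zhang (2024) derive it by contention resolution and improve it in several cases. These papers assume independent arrivals. Aouad and Ma (2022), Bai et al. (2023) and Li et al. (2024) study particular forms of dependence, and AmaniHamedani et al. (2026) study optimal stopping with a latent state. The closest work in this stream is Jiang (2023), who obtains $1/(1+L)$ when a Markov chain drives the arrivals, by running a backward recursion over all of its states. Any process is Markov in its history, so his result shows that a good policy of this kind exists in our model. Computing it by his recursion takes time proportional to the number of histories.

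A second stream works with a simulator, as we do. The methods of Kearns et al. (2002) and Swamy and Shmoys (2012) are polynomial only for a fixed number of stages. Goldberg and Chen (2018) remove this restriction for optimal stopping. Cetin et al. (2025) and Zhang and Jaillet (2025) run first-order methods on the scenario tree and evaluate the iterates recursively, only where they are needed. We adopt this principle. For normalized packing problems with sparse columns, including network revenue management, Cetin et al. (2025) obtain an additive loss of $\epsilon T$. Their cost per decision is that of simulating one path, times a factor exponential in a power of $1/\epsilon$. Their bound is stronger than ours when the optimal revenue is of the order of $T$ times the largest fare. For fixed $\epsilon$, it gives no multiplicative guarantee when capacities are small relative to the horizon or the highest fares are rare.

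We also borrow several tools. Discarding a periodic set of weight classes appears in Gupta and Peng (2013), and increasing the weights of uncovered constraints goes back to Clarkson (1995). Kapralov et al. (2020) use recursive tests with early termination to simulate an algorithm for unweighted matching. The race in Section 3.4 is a standard Bernoulli factory; see Gonçalves et al. (2017).

**Organization:** Section 2 describes the model. Section 3 presents the policy, proves its guarantee and running time, and gives the lower bounds. Section 4 treats service modes and multiple units of consumption. Section 5 concludes.

## 2. Problem Formulation

Each resource $i$ has an integer capacity $C_i\ge1$. At each time period $t=1,\dots,T$, we observe a signal from a finite set, whose size plays no role. The history $h_t$ consists of the first $t$ signals. It determines whether there is a request at period $t$ and, if so, its fare $r_t\in[1,R]$ and its set $A_t$ of at most $L$ resources. If there is no request, then $r_t=0$ and $A_t=\varnothing$. The signals may carry any other information. Their joint law is arbitrary and is not affected by our decisions.

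Accepting a request earns $r_t$ and consumes one unit of each resource in $A_t$. Let $\boldsymbol x$ be the vector of remaining capacities and $\boldsymbol e_A$ the indicator vector of $A$. The optimal policy solves

$$V^t(\boldsymbol x,h_t)=\max_{X\in\{0,1\}:\;X\boldsymbol e_{A_t}\le \boldsymbol x}\Big\{r_tX+\mathbb E\big[V^{t+1}(\boldsymbol x-X\boldsymbol e_{A_t},h_{t+1})\mid h_t\big]\Big\},$$

with $V^{T+1}=0$. Its total expected revenue is $\mathsf{OPT}=\mathbb E[V^1(\boldsymbol C,h_1)]$.

Our policy knows $T$, $L$, $R$ and the capacities. It has access to a *simulator*, which takes a history $h_t$ of positive probability and returns an independent sample of $h_T$ conditional on $h_t$, along with the requests on this path. We count a draw from an explicitly given distribution as an arithmetic operation.

It is convenient to give each time period a private resource with capacity one, and to add it to $A_t$ whenever there is a request. This does not change the problem. Letting $D=1+L$, the only property of the network that we use is:

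> **(P)** Each request uses at most $D$ resources, at least one of which has capacity one.

A *node* is a history $h_t$ of positive probability with a request at period $t$. For a function $y$ on the nodes, we write $y_v$ for its value at node $v$ and $y_t$ for the random variable $y(h_t)$, with $y_t=0$ if there is no request. Products, quotients and inequalities of functions are pointwise. We define

$$\langle y,y'\rangle=\mathbb E\sum_{t=1}^T y_t\,y'_t,\qquad \|y\|=\mathbb E\sum_{t=1}^T|y_t|,\qquad \sigma=\frac1{DT},\qquad Z=\frac{\mathsf{OPT}}{D}.$$

Note that $\|\cdot\|$ is an $\ell_1$ norm. We can always accept the first request, so $\mathsf{OPT}$ is at least the probability that some request arrives. Therefore, the expected number of requests $\|1\|$ satisfies

$$\sigma\|1\|\le Z.\tag{1}$$

## 3. Approximate Policy

Section 3.1 gives the conditions that we want the coefficients of our value function approximations to satisfy, and Section 3.2 defines the coefficients. Section 3.3 proves the performance guarantee. Section 3.4 implements the policy with the simulator, and Section 3.5 discusses what cannot be improved.

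### 3.1 Requirements for the Coefficients

For a request at period $s$, we use the availability-tracking basis function $\varphi_s(\boldsymbol x)=\min_{i\in A_s}x_i/C_i$ of Ma et al. (2020). Given coefficients $\gamma\ge0$ on the nodes, we approximate the revenue after period $t$, and the opportunity cost of the request at period $t$, by

$$H_t(\boldsymbol x)=\mathbb E\Big[\sum_{s>t}\gamma_s\,\varphi_s(\boldsymbol x)\,\Big|\,h_t\Big],\qquad \Delta_t=H_t(\boldsymbol x_t)-H_t(\boldsymbol x_t-\boldsymbol e_{A_t}).\tag{2}$$

Here $\boldsymbol x_t$ is the capacity vector at the start of period $t$. To state our conditions on $\gamma$, we define a linear operator $K$ by

$$(Ky)_t=\sum_{i\in A_t}\frac1{C_i}\,\mathbb E[\,Y_i\mid h_t\,],\qquad\text{where } Y_i=\sum_{s=1}^T\mathbb 1_{\{i\in A_s\}}\,y_s .\tag{3}$$

The sum defining $Y_i$ includes the past as well as the future.

**Lemma 3.1 (Properties of the Operator)** *(a) The operator $K$ is self-adjoint and positive semidefinite with respect to $\langle\cdot,\cdot\rangle$. Its entries are nonnegative, and its diagonal entries are at least one.*

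*(b) Given a node $v$, one simulator call suffices to draw a random $V$, which is either a node or null, such that $\mathbb E[y_V]=\sigma\,(Ky)_v$ for every $y$, with the convention $y_{\rm null}=0$. Moreover, $V=v$ with probability at least $\sigma$.*

*Proof:* Since $y_t$ and $A_t$ are determined by $h_t$, the tower property gives

$$\langle y,Ky'\rangle=\sum_i\frac1{C_i}\,\mathbb E[Y_i\,Y_i'].\tag{4}$$

This form is symmetric and positive semidefinite. The claims on the entries follow from (3) and (P).

For part (b), simulate a path from $v=h_t$. Let $V$ be the history of this path at period $s$ with probability $\sigma\sum_{i\in A_t\cap A_s}1/C_i$, and let $V$ be null with the remaining probability. By (P), each of these probabilities is at most $1/T$, and the one for $s=t$ is at least $\sigma$. $\square$

Ideally, the coefficients would satisfy two conditions:

- **Covering:** $K\gamma\ge r$ at every node.
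- **Affordability:** $K\gamma\le r$ at every node where $\gamma>0$.

We will see that covering implies $\mathsf{OPT}\le D\|\gamma\|$. Affordability implies that accepting a request when $r_t\ge\Delta_t$ earns at least $\|\gamma\|$. Together, they are the optimality conditions for maximizing the concave function $\langle r,\gamma\rangle-\frac12\langle\gamma,K\gamma\rangle$ over $\gamma\ge0$.

Solving this program to a fixed relative accuracy is not enough. Its objective is quadratic in the fares, so it can be dominated by rare high fares that contribute little revenue. We instead construct a short sequence of coefficient vectors. Each one is nearly affordable, and their average, with a small correction, is nearly covering.

### 3.2 Tuning the Coefficients

Fix $\epsilon\in(0,1)$ and set

$$q=\Big\lceil\frac{25}{\epsilon}\Big\rceil,\quad \delta=\frac1q,\quad m=q^2,\quad \eta=\frac1{1+m^2},\quad n=q^6,\quad N=\Big\lceil 2q\ln\frac{q^3R}{\sigma}\Big\rceil .$$

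We use $f(u)=1/(1+u^m)$ as a smooth version of the indicator of $u\le1$. For $u\ge0$,

$$-m\le f'(u)\le0,\qquad f(u)\ge1-u,\qquad u f(u)\le1,\qquad f(1+\delta)\le\delta^2,\tag{5}$$

where the last inequality holds because $(1+\delta)^m\ge2^q\ge q^2$.

The *class* of a fare $r$ is $\lfloor \ln r/\ln q^3\rfloor$. Given an offset $o\in\{0,\dots,q-1\}$, we discard the classes congruent to $o$ modulo $q$ and retain the others. A *band* is a maximal run of consecutive retained classes. We number the bands $1,\dots,G$ from the highest fares down, so that $G\le1+\log_2R$. Fares in the same band differ by a factor of at most $q^{3q}$, and fares in different bands differ by a factor of at least $q^3$.

We write $y_{[b]}$, $y_{[<b]}$ and $y_{[\le b]}$ for the functions that agree with $y$ on the nodes of the indicated bands and vanish elsewhere. All functions constructed below vanish at discarded nodes.

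- **Initialization:** Set $w^0=\sigma$ at every retained node.

- **Coefficient Computation:** In each round $k=0,\dots,N-1$, go through the bands $b=1,\dots,G$ in order. At the nodes of band $b$, set $\alpha^{k,0}=0$. For $j=0,\dots,n$, set
$$c^k=\frac{Kw^k_{[\le b]}}{r},\qquad u^{k,j}=\frac{K\big(\alpha^{k,j}_{[b]}+\alpha^{k,n}_{[<b]}\big)}{r},\qquad \psi^{k,j}=\frac{f(u^{k,j})}{1+c^k/m},\tag{6}$$
and, if $j<n$,
$$\alpha^{k,j+1}=(1-\eta)\,\alpha^{k,j}+\eta\,w^k\psi^{k,j}.\tag{7}$$
At the end of the round, set
$$\alpha^k=\alpha^{k,n},\qquad\beta^k=w^k\psi^{k,n},\qquad w^{k+1}=(1-\delta)\,w^k+\beta^k.\tag{8}$$

These equations define functions on exponentially many nodes, and we never compute them in full.

The weight $w^k$ caps the coefficient of a node in round $k$. Within a round, (7) moves each coefficient toward its cap when the node is affordable and toward zero when it is not. Between rounds, the cap of an uncovered node nearly doubles, while the other caps decay slowly. A cap can double only logarithmically many times more than it halves, so every node is covered in most rounds.

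The factor $1/(1+c^k/m)$ suppresses a node when the caps of the conflicting nodes are large. It keeps (7) stable, and it also limits the cost of the simulation. Finally, (6) ignores the bands with lower fares. The symmetry of $K$ will show that this omission is harmless.

### 3.3 Performance Guarantee for the Approximate Policy

Before the first period, our approximate policy draws $o\in\{0,\dots,q-1\}$ and $k\in\{0,\dots,N-1\}$ independently and uniformly. It uses $\gamma=\alpha^k/(1+2\delta)$ in (2). When a request arrives that can be served, the policy uses fresh simulations to compute an estimate $\hat\Delta_t$ that satisfies, conditional on the past,

$$\mathbb E\,|\hat\Delta_t-\Delta_t|\le\delta\sigma.\tag{9}$$

It accepts the request if and only if $r_t\ge\hat\Delta_t$. Section 3.4 constructs this estimate.

**Theorem 3.2 (Performance)** *For any arrival process as in Section 2, the total expected revenue of the approximate policy is at least $(1-\epsilon)\,\mathsf{OPT}/(1+L)$.*

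The proof uses five lemmas. The first two adapt the upper and lower bounds of Ma et al. (2020) to our operator.

**Lemma 3.3 (Upper Bound on the Optimal Revenue)** *Let $\mathsf{OPT}_o$ be the expected revenue that the optimal policy collects at the retained nodes. If $y\ge0$ and $Ky\ge a\,r$ at every retained node for a constant $a\ge 0$, then $a\,\mathsf{OPT}_o\le D\|y\|$.*

*Proof:* Let $X$ be the acceptance indicator of the optimal policy, which is a function on the nodes. On each path, at most $C_i$ accepted requests use resource $i$. By (4) and (P),

$$a\,\mathsf{OPT}_o\le\langle X,Ky\rangle\le\sum_i\mathbb E[Y_i]\le D\|y\|.\qquad\square$$

**Lemma 3.4 (Lower Bound on Performance)** *For any $\gamma\ge0$, the policy defined by (2) and (9) earns at least $\|\gamma\|-\|\gamma\,\mathbb 1_{\{K\gamma>r\}}\|-\delta Z$ in expectation.*

*Proof:* Let $X_t$ be the decision of the policy at period $t$. Given $h_{t-1}$, the vector $\boldsymbol x_t$ is independent of the later signals. Therefore,

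$$\mathbb E[H_{t-1}(\boldsymbol x_t)]=\mathbb E[\gamma_t\varphi_t(\boldsymbol x_t)+H_t(\boldsymbol x_t)]=\mathbb E[\gamma_t\varphi_t(\boldsymbol x_t)+X_t\Delta_t+H_t(\boldsymbol x_{t+1})].$$

We sum over $t$ and use $H_0(\boldsymbol C)=\|\gamma\|$ and $H_T=0$ to get

$$\mathbb E\sum_t r_tX_t=\|\gamma\|+\mathbb E\sum_t\Big\{X_t(r_t-\Delta_t)-\gamma_t\varphi_t(\boldsymbol x_t)\Big\}.\tag{10}$$

If there is no request that can be served at period $t$, then the term in braces is zero. Otherwise, the acceptance rule gives $X_t(r_t-\Delta_t)\ge[r_t-\Delta_t]^+-|\hat\Delta_t-\Delta_t|$. Serving the request lowers $\varphi_s$ by at most $\sum_{i\in A_t\cap A_s}1/C_i$, so

$$\Delta_t\le\sum_{i\in A_t}\frac1{C_i}\,\mathbb E\Big[\sum_{s>t}\mathbb 1_{\{i\in A_s\}}\gamma_s\,\Big|\,h_t\Big]\le(K\gamma)_t-\gamma_t.$$

The last step holds because the terms with $s=t$ in (3) add up to at least $\gamma_t$. Thus, if $(K\gamma)_t\le r_t$, then $r_t-\Delta_t\ge\gamma_t$.

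Since $\varphi_t\le 1$, the term in braces is in all cases at least $-\gamma_t\mathbb 1_{\{(K\gamma)_t>r_t\}}-|\hat\Delta_t-\Delta_t|$. By (9) and (1), the estimation errors total at most $\delta\sigma\|1\|\le\delta Z$ in expectation. $\square$

The next lemma shows that $n$ steps bring (7) close to its fixed point, although $n$ depends only on $\epsilon$.

**Lemma 3.5 (Convergence within a Round)** *For every $k$, we have $\|\alpha^k-\beta^k\|\le\delta^2\|w^k\|$.*

*Proof:* It suffices to prove the inequality on each band and add. Fix a band and drop the superscript $k$. In this proof, all functions live on the nodes of this band, and $K$ denotes the corresponding principal submatrix, which inherits Lemma 3.1(a). Let $r_{\min}$ and $r_{\max}$ be the extreme fares in the band, and put $z=w/(1+c/m)$ and $d=z/r$.

Since $Kw\le c\,r$, we have $d\,Kw\le zc\le m\,w$. The operator $y\mapsto d\,Ky$ has nonnegative entries and $w$ is strictly positive, so its spectral radius is at most $m$. The self-adjoint operator $K^{1/2}d\,K^{1/2}$ has the same nonzero eigenvalues. Hence

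$$0\preceq K^{1/2}d\,K^{1/2}\preceq mI.\tag{11}$$

Let $\zeta^j=z f(u^j)-\alpha^j$, so that $\alpha^{j+1}=\alpha^j+\eta\zeta^j$ and $\zeta^n=\beta-\alpha^n$. The contribution of the higher bands to $u^j$ does not depend on $j$, so $u^{j+1}-u^j=\eta\,K\zeta^j/r$. We apply the mean value theorem to $f$ at each node. By (5), there is a function $\theta^j$ with values in $[0,m]$ such that

$$\zeta^{j+1}=(1-\eta)\,\zeta^j-\eta\,\theta^jd\,K\zeta^j.\tag{12}$$

It follows that

$$K^{1/2}\zeta^{j+1}=\big[(1-\eta)I-\eta K^{1/2}\theta^jd\,K^{1/2}\big]K^{1/2}\zeta^j.$$

By (11) and $\eta m^2=1-\eta$, the operator in brackets is self-adjoint with spectrum in $[0,1-\eta]$. Also, $0\le\zeta^0\le z\le w$ gives $\langle\zeta^0,K\zeta^0\rangle\le\langle z,Kw\rangle\le m\,r_{\max}\|w\|$. Therefore,

$$\langle\zeta^j,K\zeta^j\rangle\le(1-\eta)^{2j}\,m\,r_{\max}\|w\|.$$

We convert this into an $\ell_1$ bound. By (11), we have $\langle K\zeta^j,d\,K\zeta^j\rangle\le m\langle\zeta^j,K\zeta^j\rangle$. The Cauchy–Schwarz inequality and $\|d\|\le\|w\|/r_{\min}$ then give

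$$\|d\,K\zeta^j\|\le\|d\|^{1/2}\,\langle K\zeta^j,d\,K\zeta^j\rangle^{1/2}\le m\,q^{3q/2}(1-\eta)^j\|w\|.$$

Using (12) and $\eta m^2=1-\eta$ again, we get $\|\zeta^{j+1}\|\le(1-\eta)\|\zeta^j\|+q^{3q/2}(1-\eta)^{j+1}\|w\|$. Since $\|\zeta^0\|\le\|w\|$, induction yields

$$\|\zeta^n\|\le(1-\eta)^n\big(1+n\,q^{3q/2}\big)\|w\|\le e^{-q^2/2}\,q^{7+3q/2}\,\|w\|.$$

For $q\ge25$, we have $q^{9+3q/2}\le q^{2q}\le e^{q^2/2}$, which completes the proof. $\square$

We next bound the total coefficient at unaffordable nodes. This is where we account for the lower bands that (6) ignores.

**Lemma 3.6 (Approximate Affordability)** *For every $k$, we have $\|\alpha^k\,\mathbb 1_{\{K\alpha^k>(1+2\delta)r\}}\|\le3\delta^2\|w^k\|$.*

*Proof:* Write $\alpha=\alpha^k$ and $w=w^k$. At a retained node, $K\alpha/r=u^{k,n}+u^{\rm low}$, where $u^{\rm low}$ is the contribution of the bands with lower fares. If $K\alpha>(1+2\delta)r$, then $u^{k,n}>1+\delta$ or $u^{\rm low}>\delta$.

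At nodes with $u^{k,n}>1+\delta$, (5) gives $\beta^k\le\delta^2w$. By Lemma 3.5, these nodes contribute at most $2\delta^2\|w\|$.

The nodes with $u^{\rm low}>\delta$ contribute at most $q\langle\alpha,u^{\rm low}\rangle$. Since $K$ is self-adjoint,

$$\langle\alpha,u^{\rm low}\rangle=\sum_{b}\big\langle(\alpha/r)_{[<b]},K\alpha_{[b]}\big\rangle=\sum_b\big\langle\alpha_{[b]},K(\alpha/r)_{[<b]}\big\rangle .$$

Consider a node $v$ of band $b$. Every fare in a higher band is at least $q^3r_v$, so

$$\big(K(\alpha/r)_{[<b]}\big)_v\le\frac{(K\alpha_{[<b]})_v}{q^3\,r_v}=\frac{u^{k,0}_v}{q^3}.$$

Moreover, $u^{k,j}\ge u^{k,0}$ for all $j$, so (7) gives $\alpha\le w f(u^{k,0})$. By (5), $\alpha\,u^{k,0}\le w$. Thus $q\langle\alpha,u^{\rm low}\rangle\le\delta^2\|w\|$. $\square$

We use a bar to denote an average over the rounds $k=0,\dots,N-1$.

**Lemma 3.7 (Approximate Covering)** *We have $K(\bar\alpha+\delta^2\bar w)\ge(1-5\delta)\,r$ at every retained node. Furthermore, $\delta^2\|\bar w\|\le2\delta\,(\|\bar\alpha\|+Z)$.*

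*Proof:* Fix a retained node. The diagonal entries of $K$ are at least one, so $c^k\ge w^k/r$ and $\beta^k\le m\,w^k/c^k\le m\,r$. By (8) and induction, $w^k\le q^3r$ for all $k$. Also,

$$\frac{w^{k+1}}{w^k}=1-\delta+\psi^{k,n}\ge(1-\delta)(1+\psi^{k,n})\ge\exp\big(\tfrac12\psi^{k,n}-2\delta\big).$$

Multiplying over the rounds and using the definition of $N$, we get

$$\frac1N\sum_{k=0}^{N-1}\psi^{k,n}\le4\delta+\frac2N\ln\frac{q^3R}{\sigma}\le5\delta .$$

In the other direction, a product of two numbers in $[0,1]$ is at least their sum minus one. By (5) and (6),

$$\psi^{k,n}\ge1-u^{k,n}-\frac{c^k}m\ge1-\frac{K(\alpha^k+\delta^2w^k)}r.$$

Averaging over $k$ proves the first claim.

For the second claim, summing (8) over the rounds gives $\delta\bar w\le\bar\beta+w^0$. By Lemma 3.5 and (1), we obtain $\delta\|\bar w\|\le\|\bar\alpha\|+\delta^2\|\bar w\|+Z$. The claim follows because $\delta\le1/2$. $\square$

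**Proof of Theorem 3.2:** Let $\mathsf A$ and $\mathsf W$ be the averages of $\|\bar\alpha\|$ and $\delta^2\|\bar w\|$ over the offset $o$. Each class is discarded for exactly one offset, so the average of $\mathsf{OPT}_o$ is $(1-\delta)\,\mathsf{OPT}$. Lemmas 3.3 and 3.7 give

$$\mathsf A+\mathsf W\ge(1-6\delta)Z\qquad\text{and}\qquad\mathsf W\le2\delta(\mathsf A+Z).$$

Hence $\mathsf A\ge(1-10\delta)Z$, and $\mathsf A-3\mathsf W\ge(1-6\delta)\mathsf A-6\delta Z\ge(1-22\delta)Z$. By Lemmas 3.4 and 3.6, averaged over $o$ and $k$, the total expected revenue of the policy is at least

$$\frac{\mathsf A-3\mathsf W}{1+2\delta}-\delta Z\ge(1-25\delta)Z\ge(1-\epsilon)\,\frac{\mathsf{OPT}}{1+L}.\qquad\square$$

### 3.4 Simulating the Coefficients

Estimating each conditional expectation in (6) by a sample average would multiply the work by a polynomial factor at each level, giving a quasi-polynomial total. We avoid this by never estimating the intermediate quantities.

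**Theorem 3.8 (Running Time)** *For any offset, round, history and capacity vector, an estimate satisfying (9) can be computed with $(qDTR)^{O(q^9)}$ simulator calls and arithmetic operations in expectation. The constant in the exponent is absolute.*

A *coin* for $p$ is a randomized procedure that returns heads with probability exactly $p$. Every flip uses fresh randomness. We build coins for $\psi^{k,j}_v$ recursively. By (7) and (8),

$$w^k=\sigma\,2^k\prod_{l<k}g^l\quad\text{with}\quad g^l=\frac{1-\delta+\psi^{l,n}}2,\qquad\qquad \frac{\alpha^{k,j}}{w^k}=\sum_{j'<j}\eta(1-\eta)^{j-1-j'}\psi^{k,j'}.\tag{13}$$

Both $g^l$ and $\alpha^{k,j}/w^k$ are known convex combinations of $0$, $1$ and values of $\psi$. Thus, a coin for either one needs at most one flip of a coin for $\psi$. Note that $g^l\ge1/3$ at every retained node.

Our basic procedure is a *race*. It takes a known number $\lambda>0$ and a random test with an unknown success probability $p$, and repeats the following step. With probability $1/(1+\lambda)$, it stops with heads. Otherwise, it runs the test and stops with tails if the test succeeds. A race is a coin for $1/(1+\lambda p)$, and it runs $\lambda/(1+\lambda p)$ tests in expectation.

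For a node $v$ of band $b$, define the *height* of the coin for $\psi^{k,j}_v$ as $(n+1)(k+b-1)+j$. The round and the band enter additively, so all heights are logarithmic in $DTR$ for fixed $\epsilon$.

**Lemma 3.9 (Cost of a Coin)** *Let $B=1+m^22^m$. Every $\psi^{k,j}_v$ has a coin. If its height is $\ell$, then one flip uses at most $(3+6B)^{\ell+1}/\sigma$ races and tests in expectation, including those in recursive calls.*

*Proof:* We use induction on the height. Fix $k$, $j$ and a node $v$ of band $b$.

*Construction.* The *weight test* draws $V$ as in Lemma 3.1(b), and fails unless $V$ is a node in one of the bands $1,\dots,b$. It then flips coins for $g^0_V,g^1_V,\dots,g^{k-1}_V$ in this order, and fails at the first tail. If it has not failed, it succeeds, and we call $V$ a *finalist*. By (6) and (13), the success probability is $2^{-k}r_v\,c^k_v$.

The *price test* runs the weight test and, at a finalist, flips one more coin. This coin is for $\alpha^{k,j}_V/w^k_V$ if $V$ is in band $b$, and for $\alpha^{k,n}_V/w^k_V$ if $V$ is in a higher band. The test succeeds on heads, so its success probability is $2^{-k}r_v\,u^{k,j}_v$.

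We flip the coin for $\psi^{k,j}_v$ in two stages.

1. Run a race with the weight test and $\lambda=2^k/(m\,r_v)$. This is a coin for $1/(1+c^k_v/m)$. If it shows tails, return tails.
2. Otherwise, run $m$ races with the price test and $\lambda=2^k/r_v$. Each is a coin for $1/(1+u^{k,j}_v)$. Repeat such batches until all $m$ races in a batch agree, and return their common outcome.

In a batch, the odds of all tails against all heads are $(u^{k,j}_v)^m$. Hence the second stage is a coin for $f(u^{k,j}_v)$, and the whole procedure is a coin for $\psi^{k,j}_v$.

*Direct work.* The first stage produces at most one finalist. A race in the second stage produces $c^k_v/(1+u^{k,j}_v)\le c^k_v$ finalists in expectation. A batch agrees with probability at least $2^{-m}$, and we reach the second stage with probability $1/(1+c^k_v/m)$. By Wald's identity, the expected number of finalists is at most

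$$1+\frac{m\,2^m\,c^k_v}{1+c^k_v/m}\le B.$$

The expected number of races is also at most $B$.

Each $g^l$ is at least $1/3$, so a test that reaches the coin for $g^l$ produces a finalist with conditional probability at least $3^{-(k-l)}$. Similarly, since $V=v$ with probability at least $\sigma$, each test produces a finalist with probability at least $\sigma3^{-k}$. In expectation, we therefore run at most $B\,3^k/\sigma$ tests and flip at most $B\,3^{k-l}$ coins for $g^l$.

*Recursion.* The extra coin of a price test calls a coin of height at most $\ell-1$. A coin for $g^l$ calls a coin of height at most $(n+1)(l+b-1)+n\le\ell-(k-l)$. In particular, the construction is well founded.

Let $\tau_\ell$ be the largest expected total number of races and tests for a coin of height at most $\ell$. Each recursive call uses fresh randomness and $k\le\ell$, so

$$\tau_\ell\le\frac{2B\,3^\ell}{\sigma}+2B\sum_{i=0}^{\ell-1}3^{\ell-i}\,\tau_i .$$

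Put $S_\ell=1/\sigma+\sum_{i\le\ell}3^{-i}\tau_i$, with $S_{-1}=1/\sigma$. The last inequality says that $S_\ell\le(1+2B)S_{\ell-1}$. Thus $\tau_\ell\le3^\ell S_\ell\le(3+6B)^{\ell+1}/\sigma$. $\square$

**Proof of Theorem 3.8:** Simulate one path from $h_t$. At each retained node of this path after period $t$, flip coins for $g^0,\dots,g^{k-1}$ and $\alpha^{k,n}/w^k$. Set $\hat\gamma_s=\sigma2^k/(1+2\delta)$ if all of the coins at period $s$ show heads, and $\hat\gamma_s=0$ at all other periods. By (13),

$$\sum_{s>t}\hat\gamma_s\big[\varphi_s(\boldsymbol x_t)-\varphi_s(\boldsymbol x_t-\boldsymbol e_{A_t})\big]$$

is an unbiased estimate of $\Delta_t$ with values in $[0,2^N]$. The average of $\lceil4^N/(\delta\sigma)^2\rceil$ independent copies has standard deviation at most $\delta\sigma$, so it satisfies (9).

Since $N=O(q\ln(qDTR))$, this takes $(qDTR)^{O(q)}$ paths and coin flips. Every height is at most $(n+1)(N+G)=O(q^7\ln(qDTR))$, and $\ln(3+6B)=O(q^2)$. By Lemma 3.9, each flip uses $(qDTR)^{O(q^9)}$ races and tests in expectation. Apart from its recursive calls, a test uses one simulator call and a number of operations polynomial in $q$, $D$, $T$ and $N$. $\square$

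### 3.5 Tightness of the Result

Our running time is polynomial in $R$, rather than in $\log R$. This is necessary even with a single unit of a single resource.

**Proposition 3.10 (Dependence on the Fare Ratio)** *Let $d\ge2$ and $Q\ge1$ be integers, and set $T=d$ and $R=(d^3Q)^{d-1}$. Consider an algorithm that accesses the law of the arrivals only through the simulator and, given any history, makes at most $Q$ calls per period in expectation. On some instance with one resource of capacity one, it earns at most $3\,\mathsf{OPT}/d$.*

*Proof:* Let $P=d^2Q$. We define instances $\nu=1,\dots,d$, in which the signal only tells whether a request arrives. A request always arrives at period 1. After a request at a period $t<\nu$, another arrives at period $t+1$ with probability $1/P$. In all other cases, no more requests arrive. The fare at period $t$ is $(dP)^{t-1}$. Waiting for period $\nu$ shows that $\mathsf{OPT}\ge d^{\nu-1}$.

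The *null simulator* adds no request to its input history, other than the certain one at period 1. In every instance, a call to the true simulator differs from it with probability at most $1/P$. Run the algorithm with the null simulator and a request in every period, and let $a_t$ be the probability that it accepts at period $t$. Since $\sum_ta_t\le1$, there is a $\nu$ with $a_\nu\le1/d$.

In instance $\nu$, let $a_t'$ be the probability of accepting at period $t$, given that the first $\nu$ requests all arrive. The algorithm makes at most $dQ$ calls in expectation. It therefore sees a departure from the null simulator with probability at most $dQ/P=1/d$, which gives $a'_\nu\le2/d$.

Decisions do not depend on later arrivals, so the expected revenue is $\sum_{t\le\nu}a'_t\,d^{t-1}$. Since $\sum_t a_t'\le 1$, this is at most $d^{\nu-2}+2d^{\nu-2}\le3\,\mathsf{OPT}/d$. $\square$

Thus, a guarantee better than $3/d$ requires of the order of $R^{1/(d-1)}/d^3$ calls per period.

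The order of our guarantee in $L$ is also best possible. With deterministic arrivals, unit fares and unit capacities, the problem is set packing with sets of size at most $L$. Lee et al. (2025) show that, for large $L$, no polynomial-time algorithm approximates this problem within a factor of $L/13$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

Lastly, a standard example shows that we cannot replace $\mathsf{OPT}$ by the hindsight optimum (see Hill and Kertz 1983). Suppose the fare starts at one and, at each period, either doubles or disappears for good with equal probabilities. Every policy earns at most one, whereas hindsight earns $(T+1)/2$.

## 4. Extensions

We give two extensions that preserve the symmetry of $K$. In both, the arrival process, the simulator and the range of the fares are as in Section 2.

### 4.1 Multiple Service Modes

Suppose that the history $h_t$ specifies a list of at most $J$ ways to serve the customer at period $t$. Each mode has its own fare and its own set of at most $L$ resources. We either pick one mode or reject the customer. This model includes flexible products and the online allocation of bundles of size at most $L$.

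**Theorem 4.1 (Performance with Service Modes)** *For every fixed $\epsilon>0$, there is a policy that earns at least $(1-\epsilon)/(1+L)$ of the optimal total expected revenue, in expected time polynomial in $J$, $L$, $T$ and $R$.*

*Proof:* Split each period into $J$ subperiods. Reveal the signal in the first subperiod, and present the modes as separate requests, one per subperiod. All modes of a customer share a single private resource with capacity one, so at most one of them is accepted. No information arrives between the subperiods, so the two problems are equivalent. Property (P) holds with $D=1+L$, and the proofs of Theorems 3.2 and 3.8 apply with $JT$ periods. $\square$

For the same reason, if every request in the model of Section 2 already uses a resource with capacity one, then no private resources are needed. The guarantee improves to $(1-\epsilon)/L$.

### 4.2 Multiple Units of Capacity Consumption

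Suppose that the request at period $t$ uses $a_{it}$ units of each resource $i\in A_t$, where $a_{it}$ is an integer with $1\le a_{it}\le\min\{M,C_i\}$.

**Theorem 4.2 (Performance with Multiple Units)** *For every fixed $\epsilon>0$, there is a policy that earns at least $(1-\epsilon)/(1+(2M-1)L)$ of the optimal total expected revenue, in expected time polynomial in $M$, $L$, $T$ and $R$.*

*Proof:* Following Section 4.2 of Ma et al. (2020), we use $\varphi_s(\boldsymbol x)=\min_{i\in A_s}x_i\mathbb 1_{\{x_i\ge a_{is}\}}/C_i$. In (3), we replace $1/C_i$ by a weight $\omega_i$, equal to $(2M-1)/C_i$ for an original resource and to one for a private resource. We set $D=1+(2M-1)L$.

Every request satisfies $\sum_{i\in A_t}\omega_i\le\sum_{i\in A_t}\omega_iC_i\le D$, and at most $C_i$ accepted requests use resource $i$. The proofs of Lemmas 3.1 and 3.3 therefore go through.

The new basis function equals one at $\boldsymbol C$ and vanishes when the request cannot be served. Removing $a_{it}$ units lowers $x_i\mathbb 1_{\{x_i\ge a_{is}\}}$ by at most $a_{it}+a_{is}-1$. Serving the request at period $t$ thus lowers $\varphi_s$ by at most $\sum_{i\in A_t\cap A_s}\omega_i$, which gives Lemma 3.4. The remaining proofs use the network only through these three lemmas and (1), which still holds. $\square$

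## 5. Conclusion

For accept-or-reject network revenue management with polynomially bounded fare ratios, independence of the arrivals is not needed for the guarantee of Ma et al. (2020). A conditional simulator suffices to come within a factor $1-\epsilon$ of it in polynomial time, for every fixed $\epsilon$.

Three questions remain. First, our exponent is far too large for direct use, and we do not know whether the same guarantee is attainable in time that is also polynomial in $1/\epsilon$. Second, our proof does not cover customers who choose from an assortment, because the conditions on the coefficients are then no longer symmetric. Third, we assume that the arrivals do not react to our decisions, and a model in which they do appears to need different ideas.
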